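# Untrusted post-decision states: the regret trade-off at long horizons

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The UCRL2 algorithm of Jaksch et al. (2010) learns any communicating Markov decision process (MDP) with $S$ states and $A$ actions. For large $T$, the minimax regret is now known to be $\sqrt{HSAT}$ up to logarithms, where $H$ bounds the span of the optimal bias (Zhang and Ji, 2019; Zamir et al., 2026). Wan considers a learner that is also given a map $f$ from state-action pairs onto a set $\mathcal Y$ of $Y$ post-decision states, such that

$$P(\cdot\,|\,s,a)=p(\cdot\,|\,f(s,a)).\tag{1}$$

By pooling the samples that share a post-decision state, Wan arrives at the bound $\tilde O(D_{\mathcal Y}\sqrt{SYT}+\sqrt{SAT})$, where $D_{\mathcal Y}$ is the diameter measured between post-decision states.

Equation (1) is a modelling assumption, and pooling can cause linear regret when it fails. We ask how far the result can be improved in this respect. If an algorithm must have regret at most $B$ even when $f$ is wrong, how small can its regret be when $f$ is right?

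Model selection in bandits suggests the answer $HSAT/B$. An algorithm that keeps the ordinary minimax guarantee would then gain nothing from $f$. For long horizons and the worst map $f$, we show that this is correct when $S\le YH$ and incorrect when $S\gg YH$. With few post-decision states, the learner can steer towards only a few distributions of states, and checking the model becomes cheaper than learning without it.

### 1.1 Examples

Both of Wan's examples can violate (1) slightly.

- *Inventory.* The stock after ordering is a valid post-decision state only if tomorrow's demand is unaffected by the customers turned away today.
- *Backgammon.* The board after a move is a valid post-decision state only if the opponent reacts to the board alone, and not to the move that produced it.

### 1.2 Main results and contributions

Let $\mathcal M$ be the class of MDPs with bias span at most $H$ and ordinary diameter at most $D$. Let $\mathcal M_f\subseteq\mathcal M$ consist of those satisfying (1). The learner knows $f,H,D,T$, and $R(M)$ is its expected regret on $M$. Put $\chi=0$ if the mean rewards are known and $\chi=1$ otherwise. Define

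$$\Psi=A\min\{S,\,YH\}+\min\Big\{S,\ (S^2A^2Y)^{1/3},\ A\sqrt{SYH}\Big\},$$

$$\Phi(B)=\chi\sqrt{SAT}+\sqrt{HYT}+\frac{H\Psi T}{B}.$$

Below, $c$ and $C$ are absolute positive constants, and $\tilde O$ hides powers of $\log T$.

**Theorem 1.** *Let $A\ge2$, $S\ge Y\ge8$, $H\ge12\lceil\log_2Y\rceil$, $D\ge S+H$, $T\ge(2SAD)^C$ and $B\ge\sqrt{HSAT}$. There is a map $f$, with at most $S$ states, $A$ actions and at most $Y$ post-decision states, with the following property. Every algorithm satisfying $R(M)\le B$ for all $M\in\mathcal M$ has*
$$\sup_{M\in\mathcal M_f}R(M)\ge c\,\Phi(B).$$

**Theorem 2.** *Let $f$ be any map, and let $1\le H\le D$, $T\ge(2SAD)^C$ and $B\ge\sqrt{HSAT}$. The algorithm of Section 2 has $R(M)=\tilde O(B)$ on $\mathcal M$ and $R(M)=\tilde O(\Phi(B))$ on $\mathcal M_f$.*

The ordinary diameter does not enter the rates. The algorithm is not claimed to be computationally efficient. The first two terms of $\Phi$ are the expected cost of learning with a correct map, and our contribution is the third.

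Call an algorithm *safe* if its regret is $\tilde O(\sqrt{HSAT})$ on $\mathcal M$. Take known rewards, parameters as in Theorem 1 and the worst $f$. Since $\Psi\ge\sqrt{SAY}$, the best regret of a safe algorithm on $\mathcal M_f$ is $\tilde\Theta(\Psi\sqrt{HT/(SA)})$. This has three consequences.

- If $S\le YH$, the rate is $\sqrt{HSAT}$. A safe algorithm gains nothing from a correct map.
- The rate never exceeds $H\sqrt{AYT}$, and it has this order when $S\ge YA^2H^3$. Safety is compatible with a bound free of $S$, but it forces a linear dependence on $H$.
- If $S=YA$ and $H$ is polylogarithmic, safety costs only logarithmic factors.

The factor lost relative to $\sqrt{HYT}$ is not monotone in $x=S/Y$. For two actions it is as follows, up to logarithms.

| Range | $x\le H$ | $H\le x\le H^{3/2}$ | $H^{3/2}\le x\le H^3$ | $x\ge H^3$ |
|---|---|---|---|---|
| Factor | $\sqrt x$ | $H/\sqrt x$ | $x^{1/6}$ | $\sqrt H$ |

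### 1.3 Preliminaries

A pair $i=(s_i,a_i)$ has transition law $P_i$ and a reward in $[0,1]$ with mean $r_i$. For a vector $\mu$ indexed by pairs, write $\mu(s)=\sum_a\mu_{(s,a)}$.

**Definition 3.** *An MDP belongs to $\mathcal M$ if every state can be reached from every other in expected time at most $D$, and the equation*
$$\rho^*+h^*(s)=\max_{i:\,s_i=s}\,(r_i+P_ih^*)$$
*has a solution with $0\le h^*\le H$. The regret $R(M)$ is the maximum over initial states of $\mathbb E\sum_{t\le T}(\rho^*-r_t)$.*

By optional stopping, any stretch of play has expected regret at least $-H$. Moreover, if some policy leads from $s$ to a random state $s'$ in $\tau$ steps, where $\tau$ is a stopping time, then
$$h^*(s)\ge\mathbb E\,h^*(s')-\mathbb E\,\tau.\tag{2}$$
In particular, under (1) the span of $h^*$ is at most $D_{\mathcal Y}+1$.

Let $\ell=\lceil100\log T\rceil$. We write $a\preceq b$ if $a\le(2SAD\ell)^{O(1)}b$. The exponent $C$ in Theorem 2 is chosen so that each such factor below is at most $T^{0.001}$. "With high probability" means with failure probability at most $T^{-3}$, given the past. We use $O(T)$ such events, so their failures add $O(1)$ to the expected regret.

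We use three standard tools.

*Navigation.* With probability $1-\delta$, UCRL2 has regret at most $34DS\sqrt{An\log(n/\delta)}$ after $n$ steps (Jaksch et al., 2010, Theorem 2). Run it with the indicator of one pair as the reward, so that the optimal gain is at least $1/(D+1)$. It then reaches that pair in $\preceq1$ steps with high probability.

*Hellinger distance.* Let $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$, which bounds the total variation distance. Applying $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ to $w-qw$ gives
$$|(p-q)w|\le2\,\mathsf h(p,q)\sqrt{\operatorname{Var}_q(w)}+\operatorname{sp}(w)\,\mathsf h(p,q)^2.\tag{3}$$

*Design.* Let $\mathcal X\subset\mathbb R_+^d$ be compact and convex, with no coordinate identically zero. By first-order optimality, a maximizer $\bar x$ of $\sum_l\log x_l$ satisfies
$$\textstyle\sum_l x_l/\bar x_l\le d\quad\text{for all }x\in\mathcal X.\tag{4}$$

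## 2 Elimination algorithm with audited post-decision states

The algorithm first reduces the MDP to a linear problem over a known polytope. It then eliminates poor points of the polytope in phases, using pooled estimates. In each phase whose accuracy $\epsilon$ is at least $B/T$, an audit checks whether pooling has caused an error that matters.

> **Input:** $f,H,D,T,B$.
>
> 1. Construct the local model (Section 2.1). Set $\mathcal K\leftarrow\mathcal P$ and $\epsilon\leftarrow\epsilon_0$.
> 2. **While** $\epsilon\ge T^{-1/2}$ **do**
>    - (a) Compute the pooled estimate $\tilde g$ (Section 2.3).
>    - (b) If $\epsilon\ge B/T$, run the audit (Section 2.4).
>    - (c) Keep the $\mu\in\mathcal K$ with $\langle\mu,\tilde g\rangle\ge\max_{\mathcal K}\langle\cdot,\tilde g\rangle-\epsilon/4$, and halve $\epsilon$.
> 3. Play blocks (Section 2.2) of any $\mu\in\mathcal K$.
>
> **On an alarm,** restart without audits, giving every pair its own post-decision state. Stop at time $T$.

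Figure 1: Audited elimination.

### 2.1 Construct a local model

Let $\beta=\lceil T^{0.49}\rceil$. Navigate to every pair $\beta$ times, and then play $\beta^2$ steps in episodes.

At the start of episode $k$, let $N_i$ be the counts and $\hat r,\hat P$ the empirical estimates, and put $b_i=\beta/N_i$. Solve the optimality equation of the MDP $(\hat P,\hat r+b)$, obtaining $(\rho_k,h_k)$. Follow its greedy policy until some count doubles. There are $\preceq1$ episodes. Since $\beta\le N_i\le2\beta^2$,
$$\frac1{2\beta}\le\frac1{\sqrt{N_i}}=\sqrt{b_i/\beta}\le2b_i\le2.\tag{5}$$

Afterwards, retain only the episode with the smallest gain $\rho=\rho_k$, together with its $N,b,\hat r,\hat P$. Let $Q_y$ be the empirical transition law of the most sampled pair in $f^{-1}(y)$, and write $Q_i=Q_{f(i)}$. Raise an alarm if $\mathsf h(Q_i,\hat P_i)>2\sqrt{S\ell/N_i}$ for some $i$.

Otherwise, choose $v:\mathcal S\to[0,H]$ such that
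$$\hat g_i:=\hat r_i+Q_iv-v(s_i)\le\rho+K/\sqrt{N_i}\quad\text{for all }i.$$
Define
$$g_i=r_i+P_iv-v(s_i),\qquad c_i=|\rho-\hat g_i|+b_i,\qquad\sigma_i^2=\sigma_{f(i)}^2=1+\operatorname{Var}_{Q_i}(v),$$
$$\mathcal P=\Big\{\mu\ge0:\ \textstyle\sum_i\mu_i=1,\ \ \mu(s)=\sum_i\mu_iQ_i(s)\ \ \forall s,\ \ \langle\mu,c\rangle\le\eta\Big\}.$$
Here $K\preceq1$ and $\eta\preceq1/\beta$ are the explicit bounds produced by the next proof. Of these objects, only $g$ is unknown to the learner.

**Lemma 4.** *This stage has expected regret $O(\sqrt T)$. With high probability, it raises no alarm if $M\in\mathcal M_f$. For every $M\in\mathcal M$, with high probability, either it raises an alarm, or $v$ exists and the following hold.*

*(a) Each of $\mathsf h(P_i,Q_i)$, $|g_i-\hat g_i|$ and $(g_i-\rho^*)^+$ is $\preceq\sqrt{c_i/\beta}$. Also $|g_i-\rho^*|\preceq c_i\preceq1$.*

*(b) $\max_{\mathcal P}\langle\cdot,g\rangle\ge\rho^*-T^{-1/2}$.*

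*(c) $\operatorname{Var}_{P_i}(v)\le\sigma_i^2\le4H^2$, and $\sum_i\mu_i\sigma_i^2\le5H$ for all $\mu\in\mathcal P$.*

*Proof.* By the method of types and Hoeffding's inequality, with high probability every episode satisfies
$$\mathsf h(\hat P_i,P_i)\le\sqrt{S\ell/N_i},\qquad|\hat r_i-r_i|\le\sqrt{\ell/N_i}.$$
Hence there is no alarm under (1). In any MDP, the absence of an alarm implies $\mathsf h(Q_i,P_i)\le3\sqrt{S\ell/N_i}$.

The optimal expected hitting time of a state lies in $[0,D]$ and has drift $-1$ under $P$, for a suitable policy. Its drift under $\hat P$ is at most $-1/2$. So $\hat P$ has diameter at most $2D$, and $\operatorname{sp}(h_k)\le4D$. For some $\kappa\preceq1$ it follows that
$$r_i+b_i+P_ih_k-h_k(s_i)\le\rho_k+\kappa/\sqrt{N_i}.\tag{6}$$
On the pairs played in episode $k$, the left side is also at least $\rho_k-\kappa/\sqrt{N_i}$.

Since $\kappa/\sqrt{N_i}-b_i\le\kappa^2/\beta$, inequality (6) gives $\rho^*\le\rho_k+\kappa^2/\beta$. Next sum the reverse inequality over the $\beta^2$ steps. In each episode the bonuses sum to at most $SA\beta$. By (5) and Azuma's inequality, $\sum_t(\rho_{k(t)}-r_{i_t})\preceq\beta$. This proves the regret bound. Azuma's inequality applied to $h^*$ gives $\sum_t(r_{i_t}-\rho^*)\preceq\beta$, and therefore $|\rho-\rho^*|\preceq1/\beta$. Thus $v=h^*$ is feasible for a suitable $K\preceq1$. Part (a) follows from (5) for any feasible $v$.

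For (b), take a policy greedy for $h^*$, and let $\mu^*$ be a stationary distribution of its pairs under $Q$. Put $x=\langle\mu^*,b\rangle$, so that $\sum_i\mu_i^*/\sqrt{N_i}\le\sqrt{x/\beta}$. Average the true optimality equation and (6) over $\mu^*$, replacing $P$ by $Q$. This yields
$$|\langle\mu^*,r\rangle-\rho^*|\preceq\sqrt{x/\beta},\qquad\langle\mu^*,r\rangle+x-\rho\preceq\sqrt{x/\beta}.$$
Hence $x\preceq1/\beta$. We have $c_i\le\rho-\hat g_i+2K/\sqrt{N_i}+b_i$ and $\langle\mu^*,\hat g\rangle=\langle\mu^*,\hat r\rangle$, so $\langle\mu^*,c\rangle\preceq1/\beta$. This bound defines $\eta$, and $\mu^*\in\mathcal P$.

Let $w=h^*-v$. On the support of $\mu^*$ we have $g_i-\rho^*=w(s_i)-P_iw$, and hence $|w(s_i)-Q_iw|\preceq c_i$. By stationarity,
$$\sum_i\mu_i^*\operatorname{Var}_{Q_i}(w)=\sum_i\mu_i^*\big(w(s_i)^2-(Q_iw)^2\big)\preceq1/\beta.$$
Also $\sum_i\mu_i^*\mathsf h(P_i,Q_i)^2\preceq\beta^{-2}$. By (3) and Cauchy–Schwarz,
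$$|\langle\mu^*,g\rangle-\rho^*|=\Big|\sum_i\mu_i^*(Q_i-P_i)w\Big|\preceq\beta^{-3/2},$$
which proves (b).

The first part of (c) follows from (a) and $0\le v\le H$. For the second, stationarity gives
$$\sum_i\mu_i\operatorname{Var}_{Q_i}(v)\le2H\sum_i\mu_i|v(s_i)-Q_iv|\le2H\big(\max_i|\rho-\hat r_i|+\eta\big)\le4H.\qquad\square$$

Put $\operatorname{gap}(\mu)=\max_{\mathcal P}\langle\cdot,g\rangle-\langle\mu,g\rangle$. By (a), all gaps on $\mathcal P$ are at most an explicit $\epsilon_0\preceq1/\beta$.

### 2.2 Run experiments

Let $L=\lceil T^{0.55}\rceil$. To play a *block* of $\mu\in\mathcal P$, draw a state from the marginal of $\mu$ and navigate to it. Then follow the policy $\pi(a|s)\propto\mu_{(s,a)}$ for $L$ steps, acting arbitrarily where $\mu(s)=0$. Stop early if the sum of the costs $c_{i_t}$ over these steps exceeds $T^{0.1}$.

**Lemma 5.** *A block has expected regret at most $L(\operatorname{gap}(\mu)+2T^{-1/2})$. After navigation, its expected length is at least $L/2$, and it visits each pair $i$ at least $L(\mu_i-T^{-0.035})$ times in expectation.*

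*Proof.* Compare the laws of the trajectory after navigation under $P$ and under $Q$. Let $\alpha_i=1-\mathsf h(P_i,Q_i)^2/2$. The Hellinger affinity of the two laws is the expectation of $\prod_t\alpha_{i_t}$ under the kernel $\sqrt{P_iQ_i}/\alpha_i$. The stopping rule ensures $\sum_t(1-\alpha_{i_t})\preceq T^{0.1}/\beta$ on every trajectory. The total variation distance is therefore $\preceq T^{-0.195}$.

Under $Q$, without stopping, every $i_t$ has law $\mu$. By Markov's inequality, the probability of an early stop is at most $L\eta/T^{0.1}\preceq T^{-0.04}$. The claims on length and visits follow.

Let $G=\sum_t(\rho^*-g_{i_t})$. Without stopping, its mean under $Q$ is $L(\rho^*-\langle\mu,g\rangle)$. By Lemma 4(a) and Cauchy–Schwarz, stopping increases this mean by
$$\preceq L\sqrt{T^{-0.04}\eta/\beta}\preceq LT^{-0.51}.$$
With stopping we have $|G|\preceq T^{0.1}$, so passing from $Q$ to $P$ changes the mean by at most $1$. The expected regret differs from $\mathbb E\,G$ by a telescoping sum of $v$ and the cost of navigation, both $\preceq1$. Lemma 4(b) completes the proof. $\square$

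Now fix a phase with active polytope $\mathcal K$, and suppose all gaps on $\mathcal K$ are at most $\epsilon$. Call $i$ *heavy* if $\max_{\mathcal K}\mu_i\ge T^{-0.03}$, and let $I$ be the set of heavy pairs. Let $\mu^{\rm mix}$ be the average, over $i\in I$, of a point of $\mathcal K$ maximizing $\mu_i$.

For $\mu\in\mathcal K$, the *experiment* $(\mu,n)$ consists of $\lceil4(n+T^{0.6})/L\rceil$ blocks of $(\mu+\mu^{\rm mix})/2$. We call $n$ its *size*. By Lemma 5 and Chernoff's bound, with high probability it visits each $i\in I$ at least $\lceil n\mu_i\rceil$ times.

We keep the first $\lceil n\mu_i\rceil$ observations of each $i\in I$ and regard them as drawn in advance. The values of $v$ at the observed next states are then independent, with mean $m_i:=P_iv$ and variance at most $\sigma_i^2$.

The expected regret of the experiment is $O((n+T^{0.6})\epsilon)$. We run $\preceq1$ experiments in all, so the terms $T^{0.6}\epsilon$ sum to $O(\sqrt T)$. We omit them from now on.

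### 2.3 Pool the estimates

If rewards are unknown, apply (4) to the coordinates $(\mu_i)_{i\in I}$ of $\mathcal K$, and run the resulting point with size $32^2\ell SA/\epsilon^2$. By Hoeffding's inequality and Cauchy–Schwarz, with high probability the empirical means $\tilde r_i$ satisfy $\sum_{i\in I}\mu_i|\tilde r_i-r_i|\le\epsilon/32$ on $\mathcal K$. If rewards are known, put $\tilde r=r$.

Next apply (4) to the class masses $\sum_{i\in I\cap f^{-1}(y)}\mu_i$, for $y\in f(I)$. The *pilot* is the resulting experiment with size $n_0=5\cdot384^2HY/\epsilon^2$. Let $n_y$ be its number of samples in class $y$, let $\bar m_y$ be the expectation of their average, and put $e_y=\sigma_y/\sqrt{n_y}$. By (4), Lemma 4(c) and Cauchy–Schwarz,
$$\sum_{i\in I}\mu_ie_{f(i)}\le\sqrt{5HY/n_0}=\epsilon/384\quad\text{on }\mathcal K.$$

Repeat the pilot $\ell$ times, and let $\hat m_y$ be the median of the class averages. With high probability, $|\hat m_y-\bar m_y|\le2e_y$ for all $y$. Set
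$$\tilde g_i=\tilde r_i+\hat m_{f(i)}-v(s_i)\quad(i\in I),\qquad\tilde g_i=\hat g_i\quad(i\notin I).$$

By Lemma 4(a), the pairs outside $I$ contribute $\preceq\sqrt{T^{-0.03}\eta/\beta}\preceq T^{-0.505}$ to the error, which is below $\epsilon/32$. Consequently, for all $\mu\in\mathcal K$,
$$|\langle\mu,\tilde g-g\rangle|\le\frac{3\epsilon}{32}+\sum_{i\in I}\mu_i\sigma_iz_i,\qquad z_i:=\frac{\big(|m_i-\bar m_{f(i)}|-10e_{f(i)}\big)^+}{\sigma_i}.\tag{7}$$

Call the phase *harmful* if the last sum exceeds $\epsilon/32$ for some $\mu\in\mathcal K$. The vector $z$ is determined before any sample of the phase is drawn, and it vanishes under (1).

### 2.4 Audit the map

Let $k\le SA$ and $1/q\le2T$ range over $1,2,4,\dots$. Let $\mathcal F_{k,q}$ be the family of sets $F\subseteq I$ of size $k$ for which some $\mu^F\in\mathcal K$ satisfies $\mu^F\ge q\mathbf 1_F$. Let $U$ be the union of this family, and put
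$$\varphi=\min\{1,Hkq\},\qquad\nu=2^{16}\ell^4Hkq\varphi/\epsilon^2.$$

Every $\mu\in\mathcal K$ satisfies $\mu(s)\le\max_yQ_y(s)$, and these maxima sum to at most $Y$. Hence $|U|\le A\min\{S,Y/q\}$, and
$$\varphi|U|\le A\min\{S,\,YHk\}.\tag{8}$$

**Lemma 6.** *In a harmful phase there are $k,q$ and $F^*\in\mathcal F_{k,q}$ such that $z_i^2\ge1/\nu$ for all $i\in F^*$.*

*Proof.* Take a $\mu$ witnessing harm. As $\sigma_iz_i\le H$, the pairs with $\mu_i<1/T$ contribute at most $\epsilon/64$. So for some $q$, the pairs with $q\le\mu_i<2q$ contribute at least $\epsilon/(64\ell)$. Sort these by decreasing $z_i$. For some $k$, those with rank in $[k,2k)$ contribute at least $\epsilon/(64\ell^2)$.

By Lemma 4(c), the sum of $\mu_i\sigma_i$ over the latter pairs is at most $\min\{4Hkq,\sqrt{10Hkq}\}\le4\sqrt{Hkq\varphi}$. Thus the pair of rank $k$ has $z_i\ge\nu^{-1/2}$. Let $F^*$ consist of the first $k$ pairs. $\square$

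The audit can either collect weak evidence on many pairs of $F^*$ or strong evidence on one. The next lemma makes the second option possible despite the flow constraints.

**Lemma 7.** *Suppose $\mathcal F_{k,q}\ne\emptyset$, and let*
$$m=\big\lceil1600\big(Y\ell^2+\ell\min\{S,kY\}+|U|/k\big)\big\rceil.$$
*There is a random $\mu\in\mathcal K$ such that, for every $F\in\mathcal F_{k,q}$, we have $\max_{i\in F}\mu_i\ge kq/(8m)$ with probability at least $1/2$.*

*Proof.* Only the set of coordinates of $\mu$ that reach the threshold matters, so this is a finite game. By the minimax theorem we may assume that $F$ is random with a known law. Put $p_i=\mathbb P(i\in F)/k$. Draw $m$ independent pairs from $p$, independently of $F$, and let $X_i$ be their counts. We first cover most of this sample by a point of $\mathcal X=\frac{4m}{kq}\mathcal K$.

*A reference point.* Let $\mu^{\rm cov}$ be the average, over $y\in\mathcal Y$, of a point of $\mathcal K$ maximizing the mass of $f^{-1}(y)$. Since $Q_i$ depends only on $f(i)$, we have $\mu^{\rm cov}(s)\ge\mu(s)/Y$ for all $\mu\in\mathcal K$. Put
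$$x'=\tfrac{2m}{kq}\,\mathbb E\,\mu^F,\qquad x''=\tfrac{2m}{kq}\,\mu^{\rm cov}.$$
Then $x'+x''\in\mathcal X$ and $x'\ge2mp$. Also $x''(s)\ge2m/(kY)$ at every state occurring in $U$.

*Duality.* The smallest uncovered mass is
$$\min_{x\in\mathcal X}\sum_i(X_i-x_i)^+=\max_{0\le\lambda\le1}\Big(\langle\lambda,X\rangle-\max_{x\in\mathcal X}\langle\lambda,x\rangle\Big).$$
The polytope $\mathcal K$ is defined by nonnegativity, total mass, the flow equations and at most $\ell$ further inequalities. For each $\lambda$, linear programming duality gives $\omega\ge\lambda$ such that $\langle\omega,x\rangle\le\max_{\mathcal X}\langle\lambda,\cdot\rangle$ on $\mathcal X$.

This dual vector has the form $\omega_i=\phi(s_i)+w_i$. Here $w$ is a function of $f(i)$ plus a combination of the further constraint vectors, so it lies in a fixed space of dimension at most $Y+\ell$. The uncovered mass is at most
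$$\sup_\omega\Big(\sum_iX_i\min\{1,\omega_i\}-\langle\omega,x'+x''\rangle\Big),\tag{9}$$
where $\omega$ ranges over the nonnegative vectors of this form.

*Uniform deviation.* Write $\omega_i=\alpha(s_i)+\omega_i'$, where $\alpha(s)=\min_a\omega_{(s,a)}\ge0$ and $\omega_i'=\max_a(w_i-w_{(s_i,a)})\ge0$. A level set $\{i:\omega_i'>u\}$ is determined by the signs of $SA^2$ linear forms in $(w,u)$. By Sauer's lemma there are at most $(SA^2+1)^{Y+\ell+1}$ such sets.

For any fixed set $G$ of pairs, $\mathbb E\exp(X(G)-2mp(G))\le1$. So with probability at least $0.99$, all level sets $G$ and all states $s$ satisfy
$$X(G)\le x'(G)+Y\ell^2,\qquad X(s)\le x'(s)+\ell.$$
Integrating the first inequality over $u\in[0,1]$ gives
$$\sum_iX_i\min\{1,\omega_i'\}\le\langle x',\omega'\rangle+Y\ell^2.$$
The second gives
$$\sum_sX(s)\min\{1,\alpha(s)\}\le\sum_sx'(s)\alpha(s)+\ell\sum_{s\text{ occurring in }U}\min\{1,\alpha(s)\}.$$
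The last term is at most $S\ell$. If $m\ge kY\ell$, it is also at most $\langle\omega,x''\rangle$. Thus (9) is at most $Y\ell^2+S\ell\,\mathbf 1\{m<kY\ell\}\le m/100$. Fix a minimizer $x$. The set $V=\{i:X_i\ge1,\ x_i<1/2\}$ then has $X(V)\le m/50$.

*Hitting $F$.* Let $U'=\{i:p_i\ge1/(10|U|)\}$ and
$$Z=\sum_{i\in F\cap U'}\frac{X_i}{mkp_i}.$$
Since $\mathbb E|F\setminus U'|\le k/10$, we have $|F\cap U'|\ge k/2$ with probability at least $0.8$. Given such an $F$, the mean of $Z$ is at least $1/2$ and its variance is at most $10|U|/(mk)\le1/160$. So $Z\le1/4$ with probability at most $0.1$.

Given a sample with $X(V)\le m/50$, the part of $Z$ coming from $V$ has mean at most $1/50$. It reaches $1/4$ with probability at most $0.08$. Altogether, with probability at least $0.61$, the set $F$ contains a sampled pair outside $V$. That pair has $x_i\ge1/2$, so we take $\mu=kqx/(4m)$. $\square$

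**Lemma 8.** *There is an audit using $\preceq1$ experiments of total size $\tilde O(H\Psi/\epsilon^2)$. With high probability, it raises no alarm if $M\in\mathcal M_f$, and it raises an alarm if the phase is harmful.*

*Proof.* We draw a list of experiments, each equipped with some *test sets* of pairs. Let $n_{e,i}$ be the number of samples of $i$ in experiment $e$. Say that a test set $G$ of $e$ *catches* $F^*$ if
$$\sum_{i\in G\cap F^*}n_{e,i}\ge100\,\nu\sqrt{|G|}.$$
For each nonempty $\mathcal F_{k,q}$, we use the cheaper of two lists. Each catches any fixed $F^*\in\mathcal F_{k,q}$ with high probability.

*First list.* Let $\bar x$ have the smallest Euclidean norm in the convex hull of the vectors $\mathbf 1_F$, and let $F$ be random with $\mathbb E\mathbf 1_F=\bar x$. Then
$$\mathbb E|F\cap F^*|=\langle\bar x,\mathbf 1_{F^*}\rangle\ge\|\bar x\|_2^2\ge k^2/|U|.$$
So some $u\in\{1,2,4,\dots,k\}$ satisfies $\mathbb P(|F\cap F^*|\ge u)\ge\theta_u:=k^2/(\ell u|U|)$.

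For each $u$ with $\theta_u\le1$, draw $\lceil\ell/\theta_u\rceil$ independent sets $F$. For each draw, use the experiment $(\mu^F,100\nu\sqrt k/(uq))$ with test set $F$. It catches $F^*$ whenever $|F\cap F^*|\ge u$. The total size is $\tilde O\big(\frac{\nu}{kq}\cdot\frac{|U|}{\sqrt k}\big)$.

*Second list.* Draw $\ell$ independent points from Lemma 7. Use each with size $800m\nu/(kq)$, and take every sampled pair as a singleton test set. The total size is $\tilde O\big(\frac{\nu}{kq}\cdot m\big)$.

*Cost.* We have $\nu/(kq)=\tilde O(H\varphi/\epsilon^2)$. Put $E_k=A\min\{S,YHk\}$. By (8), the cheaper list has size at most $\tilde O(H/\epsilon^2)$ times
$$Y+E_k/k+\min\{E_k/\sqrt k,\ S,\ kY\}.$$
The first two terms are each at most $A\min\{S,YH\}$. Furthermore,
$$E_k/\sqrt k\le A\sqrt{SYH},\qquad\min\{SA/\sqrt k,\ kY\}\le(S^2A^2Y)^{1/3}.$$
The sum is thus at most $2\Psi$, and there are at most $\ell^2$ choices of $(k,q)$.

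*The tests.* A *round* runs the pilot and all listed experiments. Play $2\ell$ independent rounds with the same list. Within a round, let $\bar v_{e,i}$ be the average of the samples of $i$ in $e$, and let $\bar v_y$ be the average of all samples in class $y$. Put
$$Z_{e,i}=\sqrt{n_{e,i}}\,(\bar v_{e,i}-\bar v_{f(i)})/\sigma_i.$$
Since $\sigma_i$ is constant on classes, $Z$ is an orthogonal projection of the vector $(\sqrt{n_{e,i}}\,\bar v_{e,i}/\sigma_i)$. Its covariance is therefore at most the identity.

We test the vector $(Z_{e,i})_{i\in G}$ for every test set $G$. For every class $y$, we also test the scalar obtained by subtracting $\bar v_y$ from the pilot's class average and dividing by $e_y$. This scalar is the inner product of $Z$ with a unit vector.

For a tested vector of dimension $d$ and mean $\zeta$, pair up the rounds and form $\ell$ inner products. Raise an alarm if their median exceeds $2\sqrt d$. Each product has mean $\|\zeta\|^2$ and variance at most $2\|\zeta\|^2+d$. By Chebyshev's inequality, it falls on the wrong side of the threshold with probability at most $1/4$, both when $\zeta=0$ and when $\|\zeta\|^2\ge100\sqrt d$. In these cases the median errs with probability at most $e^{-\ell/8}$.

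Under (1), every tested mean is zero. Now suppose the phase is harmful. If $|\bar m_y-\mathbb E\bar v_y|\ge10e_y$ for some $y$, that scalar test raises an alarm. Otherwise $|m_i-\mathbb E\bar v_{f(i)}|\ge\sigma_iz_i$ for all $i\in I$. The set $F^*$ of Lemma 6 does not depend on the random list, so with high probability some $G$ catches it. The corresponding vector has $\|\zeta\|^2\ge100\sqrt{|G|}$. $\square$

## 3 Regret analysis

### 3.1 Upper bound

*Proof of Theorem 2.* Consider the invariant that $\mathcal K$ contains a point of gap zero and that all its gaps are at most $\epsilon$. It holds initially. In a phase that is not harmful, (7) bounds the estimation error by $\epsilon/8$. Step 2(c) then preserves the invariant with $\epsilon/2$.

While the invariant holds, a phase has expected regret $\tilde O((\chi SA+HY)/\epsilon)$, plus $\tilde O(H\Psi/\epsilon)$ if it is audited. By Lemma 5, the expected number of blocks started before time $T$ is $O(T/L)$. So for any $\gamma$, all blocks with gap at most $\gamma$ together cost $O(\gamma T+\sqrt T)$. Cutting the last block at time $T$ adds at most $H$.

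Let $M\in\mathcal M_f$. No phase is harmful and no alarm is raised. Put $\gamma=\sqrt{(\chi SA+HY)/T}$. The phases with $\epsilon\ge\gamma$ cost $\tilde O(\gamma T+H\Psi T/B)$, and all later play costs $O(\gamma T)$. The total is $\tilde O(\Phi(B))$.

The map used after an alarm satisfies (1) in every MDP. The same argument, with $Y=SA$ and no audits, bounds the cost of a restart by $\tilde O(\sqrt{HSAT})$.

Now let $M\in\mathcal M$ be arbitrary. By Lemma 8, each audited phase either raises an alarm or preserves the invariant. Since $Y\le SA$ and $\Psi\le2SA$, these phases cost $\tilde O(HSAT/B)=\tilde O(B)$. If there is no alarm, all remaining gaps are at most $B/T$. The active set only shrinks afterwards, so the remaining play costs $O(B)$. $\square$

### 3.2 Lower bound

Let $J$ be the largest power of two with $4J\le Y$, and let $W=\lfloor H/12\rfloor\ge1+\log_2J$. Fix $0<\varepsilon\le1/4$ and positive integers $d\le W$ and $k$ with $dk\le S/Y$. The MDP $M_0$ has deterministic rewards and the following parts.

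- The initial state $o$ has reward $\frac12+\frac\varepsilon{48}$. Action 1 stays at $o$. The other actions lead to the root of a binary tree.
- The $J-1$ inner nodes of the tree have reward $\frac12$. Action 1 goes left and the other actions go right. The leaves are post-decision states $y_1,\dots,y_J$.
- From $y_j$, the next state is uniform on a private set of $dk$ states with reward $\frac12$, called *module $j$*. In these states action 1 leads back to $y_j$.
- The other pairs of module $j$ are *bets*, and they share one post-decision state. With probability $d/W$ a bet is *resolved* and moves to a state $+$ or $-$, chosen by a fair coin. Otherwise the next state is again uniform on the module.
- The states $+$ and $-$ have rewards $1$ and $0$. Under every action they move to $o$ with probability $1/W$, and otherwise stay.

This uses $J+2+Jdk\le S$ states and $3J+2\le Y$ post-decision states. For a vector $\xi$ with entries in $\{-1,0,1\}$, define $M_\xi$ by letting a resolved bet $i$ move to $+$ with probability $(1+\varepsilon\xi_i)/2$.

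Every $M_\xi$ lies in $\mathcal M$. Indeed, $o$ can be reached from anywhere in expected time at most $3W$. From $o$, each tree node and each law $p(\cdot|y_j)$ can be reached within $W$ steps, and each of $\pm$ in expected time at most $8W$. Every $P_i$ is a mixture of these targets and $o$. By (2),
$$h^*(o)-3W\le h^*(s)\le1+\max_iP_ih^*\le h^*(o)+8W+1,$$
so the span is at most $H$. The diameter is at most $11W+S\le D$. The same routes show that $M_0$ has post-decision diameter $O(H)$.

For each module $j$ we define a prior on $\xi$, which is zero outside that module, and a number $\psi$. There are three cases.

1. All bets of the module have $\xi_i=1$, and $\psi=1$. Here $M_\xi\in\mathcal M_f$.
2. Independently for each bet of the module, $\xi_i$ equals $1$ or $-1$ with probability $\alpha/2$ each, and $0$ otherwise. Here $\alpha=\frac1{2d(A-1)}\le\frac1{dA}$ and $\psi=dA$.
3. The prior is that of case 2, and $\psi=\min\{k,dA\sqrt k\}$.

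**Lemma 9.** *There is an absolute constant $c_0>0$ such that the following holds in each case. Suppose $\varepsilon\le c_0/S$ and $\varepsilon^2T\ge WJ\psi$. If $R(M_\xi)\le\varepsilon T/200$ on the supports of all $J$ priors, then*
$$R(M_0)\ge\frac{c_0WJ\psi}{48\,\varepsilon}.$$

*Proof.* Let $\tau$ be the time spent outside $o$, and let $n_i$ be the number of resolutions of bet $i$. The states $\pm$ are left at rate $1/W$, so $\sum_i\mathbb En_i\le\mathbb E\tau/W+1$. Let $\phi(\pm)=\pm W/2$, and let $\phi=0$ elsewhere. Telescoping $\phi$ gives
$$\mathbb E\sum_{t\le T}r_t=\frac T2+\frac\varepsilon{48}(T-\mathbb E\tau)+\frac{\varepsilon W}2\sum_i\xi_i\,\mathbb En_i-\mathbb E\,\phi(s_{T+1}).\tag{10}$$

*Behaviour under $M_0$.* Here $\mathbb E_0\phi(s_{t+1})=(1-1/W)\,\mathbb E_0\phi(s_t)=0$, so $R(M_0)\ge\varepsilon\,\mathbb E_0\tau/48$. Suppose the conclusion fails. Then
$$\mathbb E_0\tau\le N:=c_0WJ\psi/\varepsilon^2,\qquad W\le N\le c_0T.$$
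In particular $\mathbb P_0(\tau>T/100)\le100c_0$. Let $\tau_j$ be the time spent in module $j$. By averaging, we can fix $j$ with
$$\mathbb E_0\tau_j/W+\sum_{i\text{ in module }j}\mathbb E_0n_i\le\frac{3N}{WJ}=\frac{3c_0\psi}{\varepsilon^2}.\tag{11}$$
Let $\mathbb P_1$ be the law of the history under the prior of this module.

*Behaviour under the prior.* Call $\xi$ *good* if at least $k/10$ states of the module have a bet with $\xi_i=1$. This is certain in case 1. In the other cases, each state independently has such a bet with probability at least $1-e^{-1/(4d)}\ge1/(5d)$. The number of these states is binomial with mean at least $k/5$. By the Paley–Zygmund inequality, $\xi$ is good with probability at least $1/24$.

For good $\xi$, consider the policy that goes to module $j$, takes a positive bet when one is available, and otherwise plays action 1 there. A cycle from $o$ to $o$ has mean length at most $W+10W+W$. Its expected reward exceeds half its expected length by at least $\varepsilon W/2$. Hence $\rho^*\ge\frac12+\frac\varepsilon{24}$, and (10) gives
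$$\frac{\varepsilon T}{200}\ge R(M_\xi)\ge\frac{\varepsilon T}{48}-\frac\varepsilon2\,\mathbb E_\xi\tau-W.$$
As $W\le\varepsilon^2T\le\varepsilon T/200$, we obtain $\mathbb E_\xi\tau\ge T/50$. Therefore
$$\mathbb P_1(\tau>T/100)\ge1/2400.\tag{12}$$

It remains to show that $\mathbb P_0$ and $\mathbb P_1$ are too close for (12) to hold. All sums and products over $i$ below run over the bets of module $j$.

*Case 1.* The chain rule and (11) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\varepsilon^2\sum_i\mathbb E_0n_i\le3c_0$.

*Case 2.* Let $\Lambda_i^\pm=\prod(1\pm\varepsilon X)$, where $X\in\{-1,1\}$ runs over the outcomes of bet $i$. Put $\Lambda_i=(\Lambda_i^++\Lambda_i^-)/2$. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $\prod_i(1-\alpha+\alpha\Lambda_i)$. By concavity of the logarithm,
$$-\log(1-\alpha+\alpha\Lambda_i)\le-\tfrac\alpha2\log(\Lambda_i^+\Lambda_i^-)=-\tfrac\alpha2n_i\log(1-\varepsilon^2)\le\alpha\varepsilon^2n_i.$$
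By (11), the divergence is at most $3c_0\alpha\psi\le3c_0$.

In both cases, Pinsker's inequality contradicts (12) when $c_0$ is small.

*Case 3.* Put $n=\lfloor\psi/(2k\varepsilon^2)\rfloor$, so that $n\varepsilon^2\le1/2$ and $n\ge S$. Stop the history as soon as some bet of module $j$ has been resolved $n$ times.

We first show that stopping is unlikely under $\mathbb P_0$. By (11), $\tau_j$ exceeds $t_0=3\sqrt{c_0}\,W\psi/\varepsilon^2$ with probability at most $\sqrt{c_0}$. For each step in the module, draw in advance the uniform state and the coin that decides whether a bet would be resolved. During the first $\lfloor t_0\rfloor$ such steps, the number of resolutions at a given state is at most a binomial variable with mean at most $t_0/(kW)\le12\sqrt{c_0}\,n$. By Chebyshev's inequality, this variable reaches $n$ with probability at most $48\sqrt{c_0}/n$. A union bound over the states shows that stopping has probability at most $49\sqrt{c_0}$.

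Now evaluate $\Lambda_i^\pm$ and $n_i$ on the stopped history. Under $\mathbb P_0$, both $\Lambda_i$ and $\Gamma_i=(\Lambda_i^+-\Lambda_i^-)/2$ are martingales. A resolution changes $\Lambda_i$ by $\varepsilon X$ times the current value of $\Gamma_i$, and there are at most $n$ resolutions. Orthogonality of increments, and optional stopping for the submartingale $\Gamma_i^2$, give
$$V_i:=\mathbb E_0(\Lambda_i-1)^2\le n\varepsilon^2\,\mathbb E_0\Gamma_i^2.$$
Moreover $\Gamma_i^2=\Lambda_i^2-(1-\varepsilon^2)^{n_i}$, so $\mathbb E_0\Gamma_i^2\le V_i+\varepsilon^2\mathbb E_0n_i$. It follows that $V_i\le2n\varepsilon^4\,\mathbb E_0n_i$.

Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, the divergence between the stopped laws is at most
$$\alpha^2\sum_iV_i\le3c_0\,\alpha^2\psi^2/k\le3c_0.$$
The event that the history is stopped or $\tau>T/100$ is determined by the stopped history. It has probability $O(\sqrt{c_0})$ under $\mathbb P_0$, and at least $1/2400$ under $\mathbb P_1$. This again contradicts Pinsker's inequality. $\square$

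*Proof of Theorem 1.* It suffices to obtain each term of $\Phi(B)$ with some map, and then keep the map for the largest term.

For $\sqrt{HYT}$, use case 1 with $d=k=1$ and $\varepsilon=\sqrt{WJ/T}$. All the MDPs involved lie in $\mathcal M_f$. By Lemma 9, one of them has regret $\Omega(\sqrt{WJT})=\Omega(\sqrt{HYT})$.

For $H\Psi T/B$, we may assume $B\le\Psi\sqrt{HT/Y}$, since otherwise the previous term is larger. Put $\varepsilon=200B/T$. Then $\varepsilon\le c_0/S$ because $T$ is large, and $\varepsilon^2T\ge HSA\ge WJ\psi$. Lemma 9 gives
$$R(M_0)=\Omega(HY\psi\,T/B).$$

In case 2, take $k=1$ and $d=\min\{W,\lfloor S/Y\rfloor\}$. Then $Y\psi=\Omega(A\min\{S,YH\})$.

In case 3, take
$$d=\Big\lfloor\max\big\{1,\ \min\{W,\ (S/(YA^2))^{1/3}\}\big\}\Big\rfloor,\qquad k=\lfloor S/(Yd)\rfloor.$$
Then $Y\psi=\Omega(\min\{S/d,A\sqrt{SYd}\})$. According as $(S/(YA^2))^{1/3}$ lies below $1$, in $[1,W]$ or above $W$, this is $\Omega(S)$, $\Omega((S^2A^2Y)^{1/3})$ or $\Omega(A\sqrt{SYH})$. Thus one of cases 2 and 3 has $Y\psi=\Omega(\Psi)$.

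Finally, let $\chi=1$. Take $f$ constant and the next state uniform, so that the span is at most $1$ and the diameter at most $S$. At each state, independently, use the Bernoulli prior of Auer et al. (2002, Theorem 5.1), under which $n\ge A$ rounds of an $A$-armed bandit cost $\Omega(\sqrt{An})$. The state sequence does not depend on the actions, and each state is visited at least $n=\lfloor T/(2S)\rfloor$ times with probability at least $1/2$. The total regret is $\Omega(\sqrt{SAT})$. $\square$

## 4 Discussion

When $S\le YH$, Theorem 1 gives an instance with post-decision diameter $O(H)$ on which a safe algorithm pays $\sqrt{HSAT}$ up to logarithms. This exceeds Wan's bound when $A\gg HY$ and $H\gg1$, so that bound cannot be combined with the ordinary minimax guarantee. In Wan's setting of unknown rewards the trade-off also simplifies. Since $(S^2A^2Y)^{1/3}\le SA/\sqrt H+YH$, it becomes
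$$\Phi(B)\asymp\sqrt{SAT}+\sqrt{HYT}+HA\min\{S,YH\}\,T/B.$$

The closest earlier results are Pareto frontiers for bandits. Lattimore (2015) showed that regret $B$ against one of $K$ arms forces regret $\Omega(TK/B)$ against another. Our state $o$ plays the role of his favoured arm, and the long excursions follow Jaksch et al. (2010). Marinov and Zimmert (2021) and Zhu and Nowak (2022) found frontiers for nested policy classes and nested linear models. In all of these, the product of the two regrets is governed by the size of the larger class. The analogue here would be $SA$, and $\Psi$ can be polynomially smaller.

In MDPs, Asadi et al. (2019) exploit equivalences between pairs, and Dong et al. (2019) allow an inexact aggregation at a cost linear in time. Ortner et al. (2019) select among state representations, with bounds that involve the sizes of all candidates. We know of no earlier matching bounds for an untrusted post-decision map.

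Several ingredients are borrowed. The $\sqrt k$ rate of quadratic tests is classical (Ingster and Suslina, 2003). Foster et al. (2019) used the gap between testing and learning for model selection in linear contextual bandits. The first list of Lemma 8 uses Levin's work investment strategy (see Goldreich, 2017). Sampling a flow and then rebalancing it, as in Lemma 7, is in the spirit of Goemans et al. (2009). The function $v$ serves as a reference value, as in Zhang et al. (2020).

Our results need a polynomially long horizon and known bounds $H$ and $D$, and the lower bound concerns the worst map. We have not determined the trade-off for short horizons or for each individual map, nor whether a polynomial-time algorithm attains it.

## References

Mahsa Asadi, Mohammad Sadegh Talebi, Hippolyte Bourel and Odalric-Ambrym Maillard. Model-based reinforcement learning exploiting state-action equivalence. *ACML*, 2019.

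Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund and Robert Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

Shi Dong, Benjamin Van Roy and Zhengyuan Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

Dylan Foster, Akshay Krishnamurthy and Haipeng Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

Michel Goemans, Nicholas Harvey, Kamal Jain and Mohit Singh. A randomized rounding algorithm for the asymmetric traveling salesman problem. Preprint, 2009.

Oded Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

Yuri Ingster and Irina Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

Thomas Jaksch, Ronald Ortner and Peter Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

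Tor Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

Teodor Marinov and Julian Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

Ronald Ortner, Matteo Pirotta, Alessandro Lazaric, Ronan Fruit and Odalric-Ambrym Maillard. Regret bounds for learning state representations in reinforcement learning. *NeurIPS*, 2019.

Yijun Wan. UCRL with post-decision state: regret analysis. Report.

Guy Zamir, Matthew Zurek and Yudong Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Zihan Zhang and Xiangyang Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

Zihan Zhang, Yuan Zhou and Xiangyang Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

Yinglun Zhu and Robert Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.
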